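# On the number of second order cones in p-norm linear discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many three-dimensional second order cones are needed to represent exactly the error term that the p-norm linear discrimination model of Morenko, Vinel, Yu and Krokhmal assigns to a class of $k$ distinct points in $\mathbb R^n$. Linear constraints with real coefficients are allowed and are not counted. For $p=r/s>1$ in lowest terms, the known representation uses $k\lceil\log_2 r\rceil$ cones. We show that, for fixed $n$ and $p$, the number of cones can be bounded independently of $k$ if and only if $p$ is an integer. For $p=2$ the minimum equals the affine dimension of the data. For a fixed integer $p\ge3$ it is $O(n^{\lceil p/2\rceil+2})$ for all data sets, and $\Omega(n^{p/2})$ for almost all sufficiently large ones. For non-integer $p$ every data set, even one with a single feature, requires at least $\frac12(k-1)\log_2 s$ cones.

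## 1 Introduction

Let $\mathcal A=\{a_1,\dots,a_k\}$ and $\mathcal B=\{b_1,\dots,b_m\}$ be subsets of $\mathbb R^n$, $n\ge1$, listed without repetitions as the rows of matrices $A$ and $B$. Extending a model of Bennett and Mangasarian [3], Morenko, Vinel, Yu and Krokhmal [13] separate these sets by the hyperplane whose parameters $(w,\gamma)$ minimize

$$\delta_1k^{-1/p}\|(-Aw+\mathbf e\gamma+\mathbf e)_+\|_p+\delta_2m^{-1/p}\|(Bw-\mathbf e\gamma+\mathbf e)_+\|_p. \tag{1}$$

Here $\delta_1,\delta_2>0$, and $\mathbf e$ is the all-ones vector. Throughout, $p=r/s>1$ is in lowest terms and $\rho=\lceil\log_2r\rceil$. The two terms of (1) have the same form, so we work with the first. Put $x=(w,\gamma+1)\in\mathbb R^{n+1}$, let $\bar A$ have rows $\bar a_i=(-a_i,1)$, and define

$$h(x)=\|(\bar Ax)_+\|_p .$$

We identify the three-dimensional second order cone with the cone $\mathcal Q$ of positive semidefinite $2\times2$ matrices, equipped with the trace inner product. A *representation with $N$ cones* of a convex function $f$ is a polyhedron $P$ such that

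$$f(x)\le t\iff (x,t,\alpha)\in P\ \text{ for some }\alpha\in\mathcal Q^N. \tag{2}$$

The description of $P$ may use auxiliary variables. Let $C_p(\mathcal A)$ be the least $N$ for $f=h$.

The "economical" representation of [13, Theorem 3] gives $C_p(\mathcal A)\le k\rho$. Wang [16] proved that $\rho$ cones per coordinate is optimal among the so-called simple representations of the underlying power inequality, and the same count is used in later work [4, 5]. These results concern the full p-cone. The model, however, evaluates the p-norm only on the vectors $(\bar Ax)_+$, which form a set of dimension at most $n+1$, and $n$ is usually much smaller than $k$.

If the positive parts were absent and $p=2$, a QR factorization would reduce the number of cones to at most $n$. With positive parts, the set of contributing points changes with $x$, and a disjunctive formulation spends new cones on each such set. We show that the possible savings are decided by the denominator of $p$. Let $d$ be the dimension of the affine hull of $\mathcal A$.

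Table 1: Bounds on $C_p(\mathcal A)$. Implied constants depend on the indicated parameters.

| Exponent | Lower bound | Upper bound |
|---|---|---|
| $p=2$ | $d$ | $d$ |
| integer $p\ge3$ | $\Omega_p(n^{p/2})$ for almost all $\mathcal A$ with $k\ge\binom{n+p-1}{p-1}$ | $O_p(n^{\lceil p/2\rceil+2})$ |
| $s\ge2$ | $\frac12(k-1)\log_2s$ | $\min\{k\rho,\ (n+1)\lceil\log_2 2s\rceil k+O_{n,p}(1)\}$ |

The lower bounds hold for any number of linear constraints. The new upper bounds are paid for with additional linear constraints. In the last two rows their number is polynomial in $k$ and the bit size of integer data when $n$ and $p$ are fixed. In the first row we prove only that it is finite.

Section 2 establishes the lower bounds. Section 3 settles the case $p=2$, Section 4 gives the construction for general $p$, and Section 5 returns to the two-class objective (1).

## 2 Lower bounds: What linear constraints cannot replace

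All the lower bounds come from the optimality conditions of (2), which involve only one face of $P$ at a time.

**Proposition 1** *Let (2) represent a convex function $f:\mathbb R^{n+1}\to\mathbb R$ with the least possible $N$, and let $f$ be differentiable at $x$. Then there are $\alpha,\beta\in\mathcal Q^N$ and a face of $P$, with affine hull $L$, such that $(x,f(x),\alpha)\in L$, $\langle\alpha_l,\beta_l\rangle=0$ for all $l$, and*

$$t'-f(x)-\nabla f(x)^\top(x'-x)=\langle\beta,\alpha'\rangle\quad\text{for all }(x',t',\alpha')\in L. \tag{3}$$

**Proof:** Suppose that $\alpha_l$ lies on the boundary of $\mathcal Q$ at all feasible points. By convexity it is then confined to one ray, so the $l$-th cone can be replaced by linear constraints. This contradicts minimality. Averaging now gives a point of $P$ with every $\alpha_l$ positive definite.

Choose a feasible point $(x,f(x),\alpha)$. It minimizes the left side of (3) over the feasible set, with value zero. By Slater's condition there is a complementary multiplier $\beta\in\mathcal Q^N$ such that this point minimizes the difference of the two sides of (3) over $P$. The minimizers form the required face. ■

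The function $h$ is analytic on the nonempty open convex set $\Omega=\{x:\bar Ax>0\}$, and $P$ has finitely many faces. By semialgebraic selection and generic smoothness [6], there is therefore a nonempty open set $U\subset\Omega$ on which Proposition 1 holds for $f=h$ with a single $L$ and with smooth $\alpha_l(x),\beta_l(x)$ of constant ranks.

**Proposition 2** *For every $\mathcal A$ one has $C_p(\mathcal A)\ge d$.*

**Proof:** For $x,x'\in U$, equation (3) gives

$$h(x')-h(x)-\nabla h(x)^\top(x'-x)=\sum_{l=1}^N\langle\beta_l(x),\alpha_l(x')\rangle .$$

Take the matrix of mixed second derivatives in $x$ and $x'$ at $x'=x$. On the left it is $-\nabla^2h(x)$, which has rank $\operatorname{rank}\bar A-1=d$. A term on the right is zero unless $\alpha_l$ and $\beta_l$ both have rank one. In that case the term is locally the square of a smooth function vanishing at $x'=x$, so it contributes a matrix of rank at most one. ■

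Fawzi and Safey El Din [9] bounded the size of semidefinite lifts by applying Bézout's theorem to the optimality conditions. For $2\times2$ blocks they obtain one quarter of the logarithm of an algebraic degree, with linear inequalities counted among the blocks. The following version of their argument gives one half and does not count linear inequalities.

We use the Bézout inequality [12]: a complex affine variety of degree $D$ meets an affine subspace in at most $D$ irreducible components, and degrees multiply under Cartesian products.

**Proposition 3** *Let a convex function $f:\mathbb R^{n+1}\to\mathbb R$ have a representation with $N$ cones. On any connected open set where $f$ is analytic, it is algebraic of degree at most $4^N$ over the field $\mathbb C(x)$.*

**Proof:** We may take $N$ minimal. Being semialgebraic and analytic, $f$ satisfies an irreducible polynomial equation $R(x,f(x))=0$ on the given set. Let $\mathbb F$ be the field generated by the coefficients of $R$ and of the constraints of $P$. Fix $x$ in the set with coordinates algebraically independent over $\mathbb F$, and apply Proposition 1.

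Each pair $(\alpha_l,\beta_l)$ lies in a variety $W_l\subset\mathbb C^3\times\mathbb C^3$ of one of three types:

$$\mathbb C^3\times\{0\},\qquad\{0\}\times\mathbb C^3,\qquad\{(a\,zz^\top,\ b\operatorname{adj}(zz^\top)):a,b\in\mathbb C,\ z\in\mathbb C^2\}.$$

The third is the cone over $\mathbb P^1\times\mathbb P^1$ embedded with bidegree $(1,2)$, so it has degree 4.

Along every holomorphic curve in $W_l$ we have $\langle\beta_l,\dot\alpha_l\rangle=0$. This is clear for the first two types, and for the third when $\alpha_l\equiv0$. Otherwise it follows by differentiating $\det\alpha_l=0$, since $\beta_l$ is a multiple of $\operatorname{adj}\alpha_l$ wherever $\alpha_l\ne0$.

Let $Z$ consist of the points $(t,\alpha,\beta)\in\mathbb C\times\prod_lW_l$ that satisfy two affine conditions:

- $(x,t,\alpha)$ lies in the complexification of $L$;
- $\dot t=\langle\beta,\dot\alpha\rangle$ for every vector $(0,\dot t,\dot\alpha)$ parallel to $L$.

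Then $Z$ has at most $4^N$ components. The coordinate $t$ has zero derivative along every holomorphic curve in $Z$, so it is constant on each component. Thus $t$ takes at most $4^N$ values on $Z$, and by (3) one of them is $f(x)$. Since $Z$ is defined over $\mathbb F(x)$, these values include all conjugates of $f(x)$ over that field. The polynomial $R(x,\cdot)$ is irreducible over $\mathbb F(x)$, so its degree is at most $4^N$. ■

**Theorem 1** *If $p=r/s$ is not an integer, then every set $\mathcal A$ of $k$ distinct points satisfies*

$$C_p(\mathcal A)\ge\tfrac12(k-1)\log_2s .$$

**Proof:** The linear forms $\bar a_i^\top x$ are pairwise non-proportional. By Kummer theory, their $s$-th roots on $\Omega$ generate an extension of $\mathbb C(x)$ with Galois group $(\mathbb Z/s)^k$. The functions $(\bar a_i^\top x)^{r/s}$ transform by distinct characters of this group, so they are linearly independent. Since $\gcd(r,s)=1$, their sum $F$ has $s^k$ distinct conjugates. At most $s$ of these share an $s$-th power, so $h^r=F^s$ has degree at least $s^{k-1}$. The same then holds for $h$, and Proposition 3 applies. ■

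For integer $p$ we count parameters instead, as is done for generic polygons in [10]. Write $M_e=\binom{n+e}{e}$ for the dimension of the space of forms of degree $e$ in $x$.

**Theorem 2** *Let $p\ge2$ be an integer and $k\ge M_{p-1}$. For Lebesgue-almost all $(a_1,\dots,a_k)$,*

$$C_p(\mathcal A)\ge\tfrac13\left(2\sqrt{M_p-1}-n-3\right).$$

**Proof:** For an affine subspace $L\subset\mathbb R^{3N+n+2}$ put

$$f_L(x)=\inf\{t:(x,t,\alpha)\in L,\ \alpha\in\mathcal Q^N\}.$$

If $C_p(\mathcal A)=N$, then (3) with $x'=x$ shows that $h=f_L$ on $U$. Hence $F_{\mathcal A}(x)=\sum_i(\bar a_i^\top x)^p$ belongs to the semialgebraic set $\mathcal F_N$ of degree-$p$ forms that agree with some $f_L^p$ on a nonempty open set.

Each $f_L^p$ satisfies a nonzero polynomial equation where it is finite, so each $L$ accounts for finitely many forms. Counting the parameters of $L$ gives $\dim\mathcal F_N\le(3N+n+3)^2/4$.

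For generic data with $k\ge M_{p-1}$, the powers $(\bar a_i^\top x)^{p-1}$ span all forms of degree $p-1$. The partial derivatives of the map $\mathcal A\mapsto F_{\mathcal A}$ are $-p\,x_j(\bar a_i^\top x)^{p-1}$ with $j\le n$, so this map has generic rank $M_p-1$. The preimage of $\mathcal F_N$ therefore has measure zero whenever $(3N+n+3)^2<4(M_p-1)$. ■

## 3 The case p = 2: A paper folding analogy

The vectors $(\bar Ax)_+$ form a bent sheet of dimension $d+1$ in $\mathbb R^k$. We fold this sheet flat, so that a single Euclidean norm in $\mathbb R^{d+1}$ measures all of it. In this section all norms are Euclidean.

Call a finite union $X$ of polyhedral cones a *conic polyhedron*. A map $\Phi:X\to\mathbb R^D$ is a *folding* if it is linear on each of finitely many polyhedral cones with union $X$, preserves norms, and satisfies

$$\langle\Phi(y),\Phi(y')\rangle\ge\langle y,y'\rangle\quad\text{for all }y,y'\in X. \tag{4}$$

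It is *positive* if the first coordinate of $\Phi(y)$ is positive for $y\ne0$. We identify $\mathbb R^j$ with the span of the first $j$ coordinates.

Theorems of Zalgaller, Krat and Akopyan give piecewise isometries from polyhedral spaces to model spaces of the same dimension; see [14]. Such maps do not increase distances measured inside the space. Condition (4) is stronger, because it concerns straight-line distances in the ambient space. It is closer to the fold-and-cut problem [8], with self-intersections permitted.

We first describe an accordion fold. For $0<\theta<\pi/2$ let

$$\mathcal W_\theta=\{z\in\mathbb R^D:z_1\ge0,\ |z_i|\le z_1\tan\theta\text{ for }i\ge2\}.$$

Define $\Psi_\theta$ by first replacing $z_1$ with $|z_1|$. Then, for $i=2,\dots,D$ in turn, keep the radius of $(z_1,z_i)$ and apply to its polar angle the triangular wave that has slopes $\pm1$, has range $[-\theta,\theta]$, and is the identity on that range. Each step is a folding and does not decrease $z_1$. So $\Psi_\theta$ folds $\mathbb R^D$ into $\mathcal W_\theta$. It has two further properties.

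**(F1)** If $z\in\mathbb R^j$, $z_1>0$ and $\|z'\|\le z_1\tan\theta$, then $\Psi_\theta(z,z')=(\Psi_\theta(z),z')$.

**(F2)** Suppose that $\Phi$ meets the definition of a folding, except that (4) is known only within a neighborhood of each nonzero point. Then $\Psi_\theta\circ\Phi$ is a folding for all small $\theta$.

Property (F1) holds because the steps $i>j$ do nothing. For (F2), compactness gives $\epsilon>0$ such that (4) holds for unit vectors at distance less than $\epsilon$. For small $\theta$ all unit vectors of $\mathcal W_\theta$ are within $\epsilon$ of each other, which handles the remaining pairs.

The next statement is a conic form of Brehm's extension theorem [7]; see also [1]. We include a proof along Brehm's lines.

**Proposition 4** *Let $V$ be a Euclidean space of dimension $j$. Every positive folding $\Phi$ of a conic polyhedron $X\subset V$ into $\mathbb R^j$ extends to a positive folding of $V$ into $\mathbb R^j$.*

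**Proof:** Let $v_1,v_2,\dots$ be finitely many unit generators of the cones on which $\Phi$ is linear. Choose $\theta$ so that all $\Phi(v_i)$ lie in $\mathcal W_\theta$. Start from any folding $F:V\to\mathcal W_\theta$, for example an isometry followed by $\Psi_\theta$. We correct $F$ at one generator at a time.

Let $v$ be the next generator, $z=\Phi(v)$, and $\psi(y)=\langle y,v\rangle-\langle F(y),z\rangle$. Since $-z\notin\mathcal W_\theta$, we have $\psi(-v)<0$. Hence for each $y$ there is a least $\lambda\ge0$ such that $b=y-\lambda v$ satisfies $\psi(b)\le0$. Moreover $\lambda\psi(b)=0$. Put

$$F'(y)=F(b)+\lambda z\in\mathcal W_\theta .$$

For two such decompositions $y=b+\lambda v$ and $y'=b'+\lambda'v$,

$$\langle F'(y),F'(y')\rangle-\langle y,y'\rangle=\langle F(b),F(b')\rangle-\langle b,b'\rangle-\lambda'\psi(b)-\lambda\psi(b').$$

This is nonnegative, and it is zero when $y=y'$. In particular $F'$ is continuous. Its graph is definable by homogeneous linear inequalities, so it is piecewise linear, and thus a folding.

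At an earlier generator we have $\psi\le0$ by (4) for $\Phi$, so $F'=F$ there. Also $\langle F'(y),z\rangle\ge\langle y,v\rangle$ for all $y$, which forces $F'(v)=z$.

At the end, $F(v_i)=\Phi(v_i)$ for all $i$. If $y=\sum\lambda_iv_i$ with $\lambda_i\ge0$ lies in one linear piece of $\Phi$, then $\langle F(y),\Phi(y)\rangle\ge\sum\lambda_i\langle y,v_i\rangle=\|y\|^2$. Hence $F(y)=\Phi(y)$. ■

**Proposition 5** *Every conic polyhedron $X$ of dimension at most $D$ has a folding into $\mathbb R^D$.*

**Proof:** Subdivide $X$ into a simplicial fan. For a cone $\sigma$ of the fan, let $\Pi_\sigma$ be the orthogonal projection onto its span, let $\Pi_\sigma^\perp=I-\Pi_\sigma$, and put $X_\sigma=\bigcup_{\sigma'\supseteq\sigma}\Pi_\sigma^\perp\sigma'$.

By downward induction on $\dim\tau$ we construct positive foldings $\Phi_\tau:X_\tau\to\mathbb R^{D-\dim\tau}$ with the following property. For each $\sigma\supsetneq\tau$, the map $\Phi_\tau$ sends $\Pi_\tau^\perp\sigma$ into $\mathbb R^{\dim\sigma-\dim\tau}$, and

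$$\Phi_\tau(y)=\big(\Phi_\tau(\Pi_\sigma y),\ \Phi_\sigma(\Pi_\sigma^\perp y)\big)\in\mathbb R^{\dim\sigma-\dim\tau}\times\mathbb R^{D-\dim\sigma} \tag{5}$$

for $y\in X_\tau$ in a neighborhood of the relative interior of $\Pi_\tau^\perp\sigma$. The case $\tau=\{0\}$ is the assertion.

For maximal $\tau$ we have $X_\tau=\{0\}$, and there is nothing to do. Otherwise the cones $\Pi_\tau^\perp\sigma$ again form a simplicial fan, and the maps for its nonzero cones are already constructed. We may therefore assume $\tau=\{0\}$ and write $\Phi=\Phi_\tau$.

We define $\Phi$ successively on the unions $X^j$ of the cones of dimension at most $j$. At each stage, $\Phi$ is a positive folding of each such cone $\sigma$ into $\mathbb R^{\dim\sigma}$, and it satisfies (5) for $y\in X^j$. On $X^1$ take $\Phi(y)=\|y\|$.

Let $\sigma'$ have dimension $j+1$, and let $\sigma$ be a proper nonzero face of it. The right side of (5) defines a map $E_\sigma$ into $\mathbb R^{j+1}$ on a neighborhood in $\sigma'$ of the relative interior of $\sigma$. This map is piecewise linear, preserves norms, satisfies (4), and agrees with $\Phi$ on $\partial\sigma'$.

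These maps are compatible. Let $y_1\in\partial\sigma'$ be close to a relative interior point of $\sigma$. Then $y_1$ lies in the relative interior of a face $\sigma_1\supseteq\sigma$. If $\sigma_1\ne\sigma$, apply (5) to $\Phi$ on $X^j$ and to $\Phi_\sigma$. For $y$ near $y_1$ this gives

$$E_{\sigma_1}(y)=\big(\Phi(\Pi_\sigma y),\ \Phi_\sigma(\Pi_{\sigma_1}\Pi_\sigma^\perp y),\ \Phi_{\sigma_1}(\Pi_{\sigma_1}^\perp y)\big)=E_\sigma(y).$$

Compatible germs along a compact set glue to a map on a neighborhood of that set. Apply this in a cross-section of $\sigma'$ and extend by homogeneity. We obtain a map $E$, locally equal to the maps $E_\sigma$, on a conic polyhedron that is a neighborhood of $\partial\sigma'\setminus\{0\}$ in $\sigma'$.

Now compose $\Phi$, and the maps $E$ for all $\sigma'$, with one $\Psi_\theta$. By (F1) and positivity, the identities (5) persist in smaller neighborhoods. By (F2), each $E$ becomes a positive folding if $\theta$ is small. Proposition 4 extends it to $\sigma'$. This defines $\Phi$ on $X^{j+1}$ with the required properties.

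Once $\Phi$ is defined on $X$, formula (5) shows that it satisfies (4) near every nonzero point. A last composition with some $\Psi_\theta$ makes it a folding and preserves (5). ■

**Theorem 3** *For every $\mathcal A$ one has $C_2(\mathcal A)=d$. Moreover, for $p=2$ the function $h$ can be represented by linear constraints and one second order cone of dimension $d+2$.*

**Proof:** The set $X=\{(\bar Ax)_+:x\in\mathbb R^{n+1}\}$ is a conic polyhedron of dimension $d+1$. Let $\Phi:X\to\mathbb R^{d+1}$ be a folding. The convex cone $\mathcal G$ generated by its graph is polyhedral. We claim that

$$h(x)\le t\iff y\ge\bar Ax\ \text{ and }\ \|z\|\le t\ \text{ for some }(y,z)\in\mathcal G .$$

Put $u=(\bar Ax)_+$. If $h(x)\le t$, take $(y,z)=(u,\Phi(u))$. Conversely, summing inequalities (4) gives $\langle y,u\rangle\le\langle z,\Phi(u)\rangle$ on $\mathcal G$, so

$$\|u\|^2=\langle\bar Ax,u\rangle\le\langle y,u\rangle\le\langle z,\Phi(u)\rangle\le t\|u\| .$$

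Since $t\ge0$, this proves the claim. The tower of variables [2] expresses $\|z\|\le t$ with $d$ three-dimensional cones, and Proposition 2 gives the matching lower bound. ■

## 4 Sharing second order cones among data points

For general $p$ we reuse cones in a different way. Linear constraints first reduce the contribution of each cone to a very small residual. The same cone can then serve many separated regions, because strict convexity absorbs the interference between them.

### 4.1 Decompositions of the gap in Hölder's inequality

In this section a unit vector is a nonnegative vector of p-norm one, and powers of vectors are taken entrywise. Let $Y$ be the set of unit vectors of the form $(\bar Ax)_+$. For nonnegative vectors and nonnegative scalars, respectively, define

$$\Delta(y,u)=\|y\|_p\|u\|_p^{p-1}-\langle y,u^{p-1}\rangle,\qquad\varphi_a(y,u)=y^a-a\,yu^{a-1}+(a-1)u^a .$$

For unit vectors, $p\Delta(y,u)=\sum_i\varphi_p(y_i,u_i)$.

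A *product* is a function $f(y)g(u)$ with $f,g\ge0$. A *square of height $H$* is a function

$$H\,f(y)\,g(u)\,\big(z(y)-\zeta(u)\big)^2,$$

where $f,g,z,\zeta$ take values in $[0,1]$. A square of height $H$ is also a square of any larger height, and zero is a square.

The next statement is an instance of the factorization principle of Yannakakis [17] and of Gouveia, Parrilo and Thomas [11].

**Proposition 6** *If $\Delta$ is a sum of $N$ squares and $M$ products on $Y\times Y$, then $h$ has a representation with $N$ cones and $M+k+2$ linear inequalities.*

**Proof:** Let $f_l,z_l$ be the functions of $y$ in the squares, and let $F_j$ be those in the products. Let $\mathcal L$ be the linear span of the vectors

$$\left(y,\ 1,\ \Big(f_l(y)\begin{pmatrix}1&z_l(y)\\z_l(y)&z_l(y)^2\end{pmatrix}\Big)_{l\le N},\ (F_j(y))_{j\le M}\right),\qquad y\in Y .$$

Impose the constraints $(y,t',\alpha,F)\in\mathcal L$, $\alpha\in\mathcal Q^N$, $F\ge0$, $y\ge\bar Ax$ and $0\le t'\le t$. If $h(x)\le t$, a nonnegative multiple of a spanning vector is feasible.

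Conversely, fix $u\in Y$. By linearity, the decomposition of $\Delta$ expresses $t'-\langle y,u^{p-1}\rangle$ on $\mathcal L$ as a linear function of $(\alpha,F)$ that is nonnegative on $\mathcal Q^N\times\mathbb R_+^M$. If $h(x)>0$, the choice $u=(\bar Ax)_+/h(x)$ gives $t\ge\langle\bar Ax,u^{p-1}\rangle=h(x)$. If $h(x)=0$, use $t\ge0$. ■

We need three elementary rules. Part (a) below is the dual form of [13, Proposition 5]. Part (b) is a parabolic version of the folding in [2], related to the sawtooth identity in [18]. An absorption argument similar to (c) appears in [15, Proposition 3.5].

**Proposition 7**

*(a) On $[0,1]^2$, the function $\varphi_{r/s}$ is a sum of $\lceil\log_2r\rceil$ squares of height $2r$.*

*(b) A square of height $H$ is the sum of a square of height $H/4$ and two products.*

*(c) If $q$ is a square of height $H$, then each of $2H+q$ and $2H-q$ is a sum of five products.*

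**Proof:** (a) Take nonnegative integer weights with $k_1+k_2+k_3=2^j$. Let $\mathcal D=\sum k_iX_i-2^jG$, where $G$ is the weighted geometric mean of $X_1,X_2,X_3$. If $j\ge1$, relabel so that $k_1\le k_2$ have equal parity. Then

$$\mathcal D=k_1\big(\sqrt{X_1}-\sqrt{X_2}\big)^2+2\mathcal D',$$

where $\mathcal D'$ has weights $(k_1,\frac{k_2-k_1}2,\frac{k_3}2)$ and arguments $(\sqrt{X_1X_2},X_2,X_3)$. For $j=0$ we have $\mathcal D=0$.

Start from the weights $(s,r-s,2^\rho-r)$ and the arguments $(y^p,u^p,yu^{p-1})$, for which $\mathcal D=s\varphi_p$. All arguments that arise are monomials $y^eu^{p-e}$ with $0\le e\le p$. So each of the $\rho$ terms split off has the form $y^eu^{p-e'}(y^{(e'-e)/2}-u^{(e'-e)/2})^2$ with $e\le e'$, times a coefficient of at most $2^\rho<2r$.

(b) With $Z=2z-1$ and $Z'=2\zeta-1$,

$$(z-\zeta)^2=\tfrac14(|Z|-|Z'|)^2+Z_+(-Z')_++(-Z)_+Z'_+ .$$

(c) Expand $q=H(fz^2\cdot g-2fz\cdot g\zeta+f\cdot g\zeta^2)$. Apply $1-ab=(1-a)+a(1-b)$ to the terms that carry a minus sign. ■

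### 4.2 Layers of error vectors

Choose $R\ge1$ so that any $n+2$ rows of $\bar A$ satisfy a nontrivial linear relation whose nonzero coefficients have absolute values at least 1, with sum at most $R$. Put $\omega=1+1/(2pk)$, so that $\omega^p\le1+1/k$. Let $J$ be the least integer with $2\omega^{-J}\le1/(kR)$.

A *grid* is a set $\Gamma=\{\xi\omega^{-\nu}:0\le\nu\le J\}$ with $1<\xi<2$. Its smallest element $c_*$ is at most $1/(kR)$. The grid cuts $[0,\xi)$ into the interval $[0,c_*)$ and intervals of the form $[c,\omega c)$. Relative to a grid we define, for a nonzero $y\ge0$:

- its *box*, the list of the intervals that contain the ratios $y_i/\|y\|_1$;
- its *layer*, the nonempty set $S=\{i:y_i\ge c_*\|y\|_1\}$;
- its *tail* $y'$, obtained by setting the entries in $S$ to zero.

Put $y^{(1)}=y$, and let $y^{(j+1)}$ be the tail of $y^{(j)}$, the tail of $0$ being $0$. The *code* of $y$ is the list of the boxes of the nonzero $y^{(j)}$. We call $j$ the depth. Part (b) below uses shifted grids, as in the covering arguments of dimension theory.

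**Proposition 8**

*(a) For every grid and every $y\in Y$, one has $y^{(n+2)}=0$.*

*(b) There are grids $\Gamma_0,\dots,\Gamma_n$, a number $\varepsilon>0$ and a partition $Y=Y_0\cup\dots\cup Y_n$ with the following property. For $y\in Y_b$, all ratios $y_i^{(j)}/\|y^{(j)}\|_1$ formed relative to $\Gamma_b$ are at distance at least $\varepsilon$ from $\Gamma_b$.*

**Proof:** (a) If $y^{(j)}\ne0$, then $\max y^{(j+1)}<c_*\|y^{(j)}\|_1\le\max y^{(j)}/R$. If $y^{(n+2)}\neq0$, we obtain $n+2$ positive values $\bar a_i^\top x$, each more than $R$ times the next. In the linear relation among these rows, the first nonzero term then exceeds all the others together in absolute value. This is impossible.

(b) Each nonzero ratio has the form $v^\top x/\tilde v^\top x$, where $v$ is a row of $\bar A$ and $\tilde v$ is a sum of rows. Fix $n+1$ such pairs and consider the vectors

$$c(x)=\big(v_b^\top x/\tilde v_b^\top x\big)_{b=0}^n .$$

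They form a set of dimension at most $n$, since $c(x)$ is invariant under scaling of $x$.

Let $\mathcal M(c)$ be the matrix with rows $v_b-c_b\tilde v_b$, so that $\mathcal M(c(x))x=0$. If $\mathcal M$ attained its largest rank at some $c(x)$, its kernel would vary continuously nearby. Every nearby $c$ would then have the form $c(x')$, which the dimension bound excludes. Hence some minor of $\mathcal M(c)$ is a nonzero polynomial that vanishes at all $c(x)$.

This gives finitely many nonzero polynomials, one for each choice of pairs. Choose $\xi_0,\dots,\xi_n$ so that none of them vanishes anywhere on $\Gamma_0\times\dots\times\Gamma_n$. Take $\varepsilon$ smaller than all grid points and smaller than the sup-norm distance from this product to the zero sets. If some $y$ failed the condition for every $b$, the offending ratios would form a vector $c(x)$ within $\varepsilon$ of the product. This is a contradiction. ■

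We now treat two vectors with the same box. Set

$$\begin{aligned}&\kappa=\lceil p/2\rceil,&&N_0=3\kappa M_\kappa,&&\lambda=0&&\text{if }s=1,\\&\kappa=\lfloor p\rfloor,&&N_0=\rho+2\kappa M_\kappa,&&\lambda=\lceil\log_22s\rceil&&\text{if }s\ge2.\end{aligned} \tag{6}$$

**Proposition 9** *Fix a box with layer $S$, and let $V=\{(\bar Ax)_S:x\in\mathbb R^{n+1}\}$. Let $Z$ be the set of unit vectors $y$ that have this box and satisfy $y_S\in V$. On $Z\times Z$, the difference $\Delta(y,u)-\Delta(y',u')$ is a sum of $N_0+\lambda|S|$ squares of height $O_p(c_*^{-p})$.*

**Proof:** Direct expansion gives

$$p\big(\Delta(y,u)-\Delta(y',u')\big)=\varphi_p(\|y'\|_p,\|u'\|_p)+\sum_{i\in S}\varphi_p(y_i,u_i).$$

The first term takes $\rho$ squares. For the sum, let $V_e$ be the span of the entrywise products of $e$ vectors from $V$. Its dimension is at most $M_e$.

*Step 1.* We show that for each integer $e$ with $2\le e\le p$, the function

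$$T_e=\sum_{i\in S}u_i^{p-e}y_i^{e-2}(y_i-u_i)^2$$

is a sum of $2M_e$ squares of height $c_*^{-p}$.

Let $[c_i,\omega c_i)$ be the interval of the box for $i\in S$. Let $\pi_i$ be the functional $v\mapsto c_i^{p-e}v_i$ on $V_e$. Choose among these functionals a basis $(\pi_j)_{j\in I_0}$ of maximal volume. By Cramer's rule, $\pi_i=\sum_{j\in I_0}\gamma_{ij}\pi_j$ with $|\gamma_{ij}|\le1$. For any $\mu_i\in[1,1+1/k]$,

$$\sum_{i\in S}\mu_i\pi_i=\sum_{i\in S\setminus I_0}\pi_i+\sum_{j\in I_0}\Big(1+\sum_{i\in S}(\mu_i-1)\gamma_{ij}\Big)\pi_j .$$

The coefficients in parentheses are nonnegative. The first sum on the right does not depend on $\mu$, and by Carathéodory's theorem it is a nonnegative combination of at most $M_e$ of the $\pi_i$.

We may take $\mu_i=(u_i/(c_i\|u\|_1))^{p-e}$. Hence there are a fixed set $I\subset S$ with $|I|\le2M_e$ and functions $\nu_i\ge0$ such that

$$\sum_{i\in S}u_i^{p-e}v_i=\sum_{i\in I}\nu_i(u)v_i\qquad\text{for all }u\in Z,\ v\in V_e .$$

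Taking $v=u_S^e$ and using $u_i\ge c_*$ gives $\nu_i(u)\le c_*^{-p}$. Taking $v=y_S^{e-2}(y_S-u_S)^2$ proves the claim.

*Step 2.* Iterating the identity $\varphi_a=y\varphi_{a-1}+(a-1)u^{a-2}(y-u)^2$ gives, for $a\ge\kappa$,

$$\varphi_a=y^{\kappa-1}\varphi_{a-\kappa+1}+\sum_{e=2}^\kappa(a-e+1)u^{a-e}y^{e-2}(y-u)^2. \tag{7}$$

If $s\ge2$, take $a=p$ and sum over $S$. The exponent $p-\kappa+1$ has numerator less than $2s$, so the first term takes $\lambda$ squares for each $i\in S$. The rest is a positive combination of $T_2,\dots,T_\kappa$. This proves the proposition for non-integer $p$.

*Step 3.* For integer $p$ we use

$$\varphi_{2\kappa}=(y^\kappa-u^\kappa)^2+2u^\kappa\varphi_\kappa,\qquad\varphi_{2\kappa-1}=y(y^{\kappa-1}-u^{\kappa-1})^2+2u^{\kappa-1}\varphi_\kappa .$$

Apply (7) with $a=\kappa$, noting that $\varphi_1=0$. The terms containing $\varphi_\kappa$ then sum over $S$ to a positive combination of $T_2,\dots,T_\kappa$, so they take at most $2(\kappa-1)M_\kappa$ squares.

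For even $p$ there remains $\|y_S^\kappa-u_S^\kappa\|_2^2$. In an orthonormal basis of $V_\kappa$ this is a sum of $M_\kappa$ squares of height 4.

For odd $p$ there remains $\sum_{i\in S}y_i(y_i^{\kappa-1}-u_i^{\kappa-1})^2$. We claim that all $y_S$ with $y\in Z$ lie in a cone generated by at most $n+2$ nonnegative vectors. Rescale the coordinates so that one such $y_S$ becomes $\mathbf e$. Every other one is then proportional to a vector $v$ with entries in $[1,\omega^2]\subset[1,1+1/k]$. A maximal-volume choice of coordinates $i_j$ on the rescaled space $V$ has a dual basis $v^j$ with entries in $[-1,1]$. Therefore

$$v=\Big(1-\sum_j(v_{i_j}-1)\Big)\mathbf e+\sum_j(v_{i_j}-1)(\mathbf e+v^j).$$

Since $\dim V\le\min\{k,n+1\}$, the claim follows.

In the original coordinates, write $y_S=\sum_j\ell_j(y)w^j$ with $w^j\ge0$, $\|w^j\|_1=1$ and $0\le\ell_j\le k$. Diagonalize each quadratic form $\sum_iw_i^jv_i^2$ on $V_{\kappa-1}$. This gives $(n+2)M_{\kappa-1}\le\kappa M_\kappa$ squares of height $4k\le4c_*^{-1}$.

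In both cases the total is at most $\rho+(3\kappa-2)M_\kappa\le N_0$. ■

Next we treat two vectors with separated boxes.

**Proposition 10** *Fix an index $i$ and numbers $c,\varepsilon>0$. Let $y$ and $u$ range over the unit vectors satisfying $y_i\le(c-\varepsilon)\|y\|_1$ and $u_i\ge c\|u\|_1$. Then $\Delta(y,u)$ is the sum of a constant $\delta$, of $k\rho$ squares of height $2r$, and of $k+1$ products. Here $\delta=\chi_p(\varepsilon/k)^{\max\{p,2\}}$, where $\chi_p>0$ depends only on $p$. The same holds under the conditions $y_i\ge(c+\varepsilon)\|y\|_1$ and $u_i\le c\|u\|_1$.*

**Proof:** The conditions imply $\varepsilon\le2\|y-u\|_1$, so some entries of $y$ and $u$ differ by at least $\varepsilon/(2k)$. For scalars in $[0,1]$,

$$\varphi_p(y,u)=p(p-1)\int_u^y(y-v)v^{p-2}\,dv ,$$

which is at least a positive constant times $|y-u|^{\max\{p,2\}}$. Hence $\Delta\ge\delta$ for a suitable $\chi_p$, and we may assume $\delta<1$.

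Let $K\subset\mathbb R_+^k$ be the cone defined by the condition on $y$. It has $k+1$ defining inequalities. The function $(1-\delta)\|y\|_p-\langle y,u^{p-1}\rangle$ attains its minimum over $K$ at the origin. So there is a vector $v$ in the unit ball of the dual norm with $(1-\delta)v-u^{p-1}\in K^*$. Increasing entries of $v$ preserves this inclusion, so we may take $v=\tilde u^{p-1}$ for a unit vector $\tilde u$ depending only on $u$. Then

$$\Delta(y,u)=\delta+(1-\delta)\Delta(y,\tilde u)+\langle y,(1-\delta)v-u^{p-1}\rangle .$$

Proposition 7(a) handles the middle term, and Farkas' lemma handles the last. ■

### 4.3 A representation with shared cones

**Theorem 4** *With the notation (6), every set $\mathcal A$ of $k$ points in $\mathbb R^n$ satisfies*

$$C_p(\mathcal A)\le(n+1)^2N_0+(n+1)\lambda k .$$

*In particular, for integer $p$,*

$$C_p(\mathcal A)\le3\lceil p/2\rceil(n+1)^2\binom{n+\lceil p/2\rceil}{n}.$$

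*If $n$ and $p$ are fixed and the data are integers of absolute value at most $2^\Lambda$, these bounds are attained with a number of linear inequalities polynomial in $k$ and $\Lambda$.*

**Proof:** Put $N_1=(n+1)N_0+\lambda k$. We show that on each set $Y_b\times Y$ of Proposition 8, $\Delta$ is a sum of $N_1$ squares and finitely many products. Multiplying by the indicators of the sets $Y_b$, adding, and applying Proposition 6 then gives the bound.

Fix $b$ and use the grid $\Gamma_b$. Take $\delta$ from Proposition 10 and put

$$H=\frac{\delta}{2(N_1+k\rho)} .$$

For every box, fix a decomposition as in Proposition 9, and use Proposition 7(b) to lower the heights of its squares to $H$.

*The shared squares.* When a box with layer $S$ occurs at depth $j$, label $N_0$ of its squares by the pairs $(j,l)$, $l\le N_0$. Label the others by the pairs $[i,l]$, $i\in S$, $l\le\lambda$. There are $N_1$ labels in all, and no label occurs twice within one code.

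Let $\ell$ be a label that occurs at depth $j$ in the code of $y$, on a square with functions $f,g,z,\zeta$. Writing $\hat y=y^{(j)}/\|y^{(j)}\|_p$, put

$$f_\ell(y)=\|y^{(j)}\|_p\,f(\hat y),\qquad z_\ell(y)=z(\hat y).$$

If $\ell$ does not occur, set both to zero. Define $g_\ell(u)$ and $\zeta_\ell(u)$ in the same way from the code of $u$, with the factor $\|u^{(j)}\|_p^{p-1}$. Then

$$q_\ell(y,u)=Hf_\ell(y)g_\ell(u)\big(z_\ell(y)-\zeta_\ell(u)\big)^2$$

is a square on the whole of $Y_b\times Y$.

*The remainder.* We claim that $\Delta-\sum_\ell q_\ell$ is a sum of products. It suffices to prove this with the codes of $y$ and $u$ fixed, because a product remains a product after multiplication by the indicators of the two codes.

Let $j_0$ be the first depth at which the boxes differ or one of the codes has ended. Then

$$\Delta(y,u)=\sum_{j<j_0}\big[\Delta(y^{(j)},u^{(j)})-\Delta(y^{(j+1)},u^{(j+1)})\big]+\Delta(y^{(j_0)},u^{(j_0)}).$$

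By homogeneity, each bracket is the sum of the squares $q_\ell$ labeled at that depth and of some products. Every remaining label satisfies

$$f_\ell(y)\le\|y^{(j_0)}\|_p,\qquad g_\ell(u)\le\|u^{(j_0)}\|_p^{p-1}.$$

If $y^{(j_0)}$ or $u^{(j_0)}$ is zero, the last term and all remaining squares vanish. Otherwise divide them by $\|y^{(j_0)}\|_p\|u^{(j_0)}\|_p^{p-1}$. What is left is $\Delta$ at two unit vectors with different boxes, minus at most $N_1$ squares of height $H$.

Since $y\in Y_b$, Proposition 10 applies to these unit vectors, with $i$ and $c\in\Gamma_b$ determined by the two codes. Lower the heights of its $k\rho$ squares to $H$. Apart from products, we now have the constant $\delta=2H(N_1+k\rho)$ and at most $N_1+k\rho$ signed squares of height $H$. Proposition 7(c) turns their sum into a sum of products. This proves the claim.

*The number of inequalities.* Let $n$ and $p$ be fixed and the data be integers. By Cramer's rule we may take $\log R=O(\Lambda+1)$, so $J$ and $\log(1/c_*)$ are polynomial in $k$ and $\Lambda$.

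The proof of Proposition 8 uses at most $(k2^k)^{n+1}$ polynomials. They have degree at most $n+1$ and integer coefficients of polynomial bit size. Substitute $c_b=\xi_b\omega^{-\nu_b}$ in all possible ways and multiply the results. The product is a nonzero polynomial in $\xi$ whose degree has polynomial bit size, so it has a rational non-root in $(1,2)^{n+1}$ of polynomial bit size. For this $\xi$, the value of each of the original polynomials at each grid point is a nonzero rational of polynomial bit size. We may therefore take $\log(1/\varepsilon)$ to be polynomial. Each square then needs polynomially many applications of Proposition 7(b), so each pair of codes contributes polynomially many products.

Finally, the support and the ordering of the entries of $(\bar Ax)_+$ are determined by the signs of $O(k^2)$ linear forms in $x$. Once these are fixed, the code is determined by the signs of at most $k^2(J+1)$ further linear forms. In fixed dimension, the number of sign patterns is polynomial in the number of forms. So there are polynomially many codes. ■

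## 5 Consequences for the two-class model

**Corollary 1** *The objective (1) has a representation with $C_p(\mathcal A)+C_p(\mathcal B)$ cones. In particular, $2n$ cones suffice for $p=2$, and a number independent of $k$ and $m$ suffices for every integer $p$. If $p$ is not an integer, then for all but finitely many ratios $\delta_2/\delta_1$, every representation of (1) has at least $\frac12(k+m-2)\log_2s$ cones.*

**Proof:** Only the last statement needs an argument. Near $(w,\gamma)=0$ all $k+m$ errors are positive, and they are pairwise non-proportional affine functions. As in Theorem 1, the two norms in (1) generate an extension of $\mathbb C(w,\gamma)$ of degree at least $s^{k-1}s^{m-1}$. For all but finitely many ratios, their weighted sum is a primitive element of this extension. Proposition 3 completes the proof. ■

As an illustration, take 768 distinct points with 8 features, the size of the diabetes data set in [13]. For $p=2$ the representation of [13] has 768 cones, while 16 suffice. For the value $p=17/5$ selected there it has 3840 cones, and for generic weights no representation has fewer than 890.

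More generally, for $k\ge2$ and every non-integer rational $p$ in the range $1<p<4$ tested in [13], the count $k\rho$ is within a factor $6k/(k-1)$ of $C_p(\mathcal A)$ on every data set. The factor given by Theorem 1 tends to $2k/(k-1)$ as $s$ grows.

These results concern exact representability, and we make no claim about solution times. It remains open whether the $d$ cones of Theorem 3 can be attained with polynomially many linear inequalities, and whether the constant $\frac12$ in Theorem 1 can be raised to 1.
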